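# Home Arms: A Simple Proof of the Delayed Multi-player Bandit Bound for a Modified Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized multi-player bandits, players who pull the same arm collide, and collisions are their only way to communicate. When feedback is delayed, they learn the same message at different times. Fan, Wang, Li and Kong [2025] state a logarithmic regret bound for this problem. Their algorithm, DDSE, estimates the delay so that all players agree with high probability. We give an elementary proof of their bound for a modified algorithm that needs no agreement: a player whose instructions are late returns to a home arm that is never assigned to another follower. Some modification is necessary, because we show that the bound fails for DDSE as published. We assume rewards in $[0,1]$ with distinct means, i.i.d. sub-Gaussian delays independent of the rewards, known IDs and horizon, and a shared random initialization. The same proof gives a logarithmic bound when the delay only has a finite mean.

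## 1 Introduction

Multi-player multi-armed bandits (MP-MAB) model $M$ radios that share $K$ channels of unknown quality. Radios that choose the same channel both fail. Without a coordinator, a standard solution lets one player, the leader, explore and instruct the others, the followers, through deliberate collisions.

Delayed feedback threatens this scheme, since a follower with old instructions may collide with one who has new instructions. Fan et al. [2025] respond by restoring agreement. Their players estimate the mean and variance of the delay and use instructions old enough to have reached everyone with high probability. Their main result, Theorem 2 of that paper, is inequality (4) below.

We instead make disagreement harmless. Its cost then becomes a sum of tail probabilities of the delay.

### 1.1 Contribution

We prove (4) for an algorithm called HSE (Home-arm Successive Elimination), in the model of Section 3. The proof rests on three devices.

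1. **Home arms.** Follower $j$'s home arm is never assigned to another follower, so she can safely return to it when a message is late.
2. **A waiting rule.** A plan sent at time $t$ is used at about time $2t$. No parameter of the delay is estimated.
3. **Sums instead of averages.** Arms are ranked by sums of independent terms, so random sample counts never appear.

Beyond calculus, we use only Chernoff–Hoeffding bounds and a classical bound on the expected maximum of three variables.

We do not prove (4) for DDSE itself, because that statement is false (Proposition 1). What we recover is the full inequality for a decentralized algorithm in the same setting. Table 1 lists the results.

| Algorithm | Delays | Result |
|---|---|---|
| DDSE as published | zero | (4) fails on an explicit instance (Proposition 1) |
| HSE | i.i.d., sub-Gaussian | (4) holds for all $T$ and $\theta$ (Theorem 1) |
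| HSE | i.i.d., finite mean | leading term $64\sum_{k>M}\log T/\Delta_{M,k}$ (Theorem 2) |

*Table 1: Results in the model of Section 3.*

## 2 Related Work

The closest work is Fan et al. [2025], from which we take the problem and the target bound. We know of no other proof of that bound.

Boursier and Perchet [2019] use forced collisions to communicate. Proutiere and Wang [2019] and Wang et al. [2020] let a single leader explore in place of the worst of the $M$ empirically best arms, and encode an arm by the time of a collision. We use all of these ideas. Bubeck et al. [2021] assign arms so that players with different beliefs do not collide, and our home arms are a simple device in the same spirit.

For one player, Joulani et al. [2013] obtain a penalty additive in the mean delay. Lancewicki et al. [2021] show that successive elimination [Even-Dar et al., 2006] tolerates delays especially well. Counting a missing observation as zero, as our scores do, is familiar from delayed conversions [Vernade et al., 2017].

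## 3 Preliminaries

There are $M$ players, $K>M$ arms and $T$ steps. A player alone on arm $k$ earns an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_k$. Players who share an arm earn zero. Fan et al. require only the means to lie in $[0,1]$ and leave the tail condition implicit. We take the usual bounded one.

The reward and collision indicator of step $s$ reach the player at the end of step $s+d$, together with the time stamp $s$. Delays are nonnegative, i.i.d. over players and steps, and independent of the rewards. Their distribution function $F$ is unknown.

As in DDSE, players know $K$, $M$, $T$ and their IDs, and start from a common random list of arms. We denote this uniformly random list of distinct arms by $h_1,\dots,h_M$ and call $h_j$ the *home* of player $j$. Player $M$ is the leader.

For the analysis, number the arms so that $\mu_1>\dots>\mu_K$. The algorithm does not know this order. Arms $i\le M$ are *good* and the rest are *bad*. Write $\mu(S)=\sum_{k\in S}\mu_k$. The regret of a step is $\mu([M])$ minus the sum of the means of the arms pulled by exactly one player, and $R_T$ is the expected total regret. Put

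$$L=\log T,\qquad \Delta_{i,k}=\mu_i-\mu_k,\qquad \Delta=\Delta_{M,M+1},\qquad \delta=\min_k\Delta_{k,k+1},$$

$$H=\sum_{k>M}\frac1{\Delta_{M,k}},\qquad H'=\sum_{i\le M}\frac1{\Delta_{i,M+1}},\qquad \bar\Delta=\frac1{K-M}\sum_{k>M}\Delta_{1,k}.$$

Let $d^*$ be the expected maximum of three independent delays.

**Assumption 1** (used only in Theorem 1). For all $a>0$, $\;\mathbb P(|d-\mathbb E[d]|\ge a)\le2\exp(-a^2/(2\sigma_d^2))$.

## 4 Algorithm

In the first step everyone pulls her home. Let $d_0$ be the delay of the leader's pull. The remaining time is divided into *sweeps* of $K$ steps, with positions $1,\dots,K$. A *frame* consists of 16 exploration sweeps followed by 4 communication sweeps, and has length $\ell=20K$.

Let $\varepsilon=M/(4K)$, $n_0=1$ and $n_p=n_{p-1}+1+\lfloor\varepsilon(n_{p-1}-1)\rfloor$. Then $n_1=2$, $n_p\le2n_{p-1}$, and

$$(1+\varepsilon)(n_{p-1}-1)\le n_p-1\le(1+\varepsilon)(n_{p-1}-1)+1.\tag{1}$$

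A *plan* consists of a set $\mathcal K$ of active arms and distinct active arms $a_1,\dots,a_{M-1},b$. Arm $a_j$ is assigned to follower $j$, and $b$ is the *spare*. With $A=\{a_1,\dots,a_{M-1}\}$, every plan obeys the **home rule**

$$h_j\in A\ \Longrightarrow\ a_j=h_j\qquad(j<M).\tag{2}$$

Plan 0 has $\mathcal K=[K]$, $a_j=h_j$ and $b=h_M$. It is known to all and governs frames 1 and 2. Plan $p\ge1$ is computed after the exploration sweeps of frame $n_p$, and governs the frames $n$ with $2n_{p-1}<n\le2n_p$. A plan with $|\mathcal K|=M$ is *final*, and all later plans are copies of it.

In a sweep governed by plan $p$, follower $j$ is *informed* if, by the start of the sweep, she has decoded $(a_j,b)$ from message $p$ or from an earlier final message. Otherwise she is *uninformed* and uses $(h_j,h_M)$ in place of $(a_j,b)$. Under plan 0 everyone counts as informed.

### 4.1 Exploration Phase

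At position $k$ of an exploration sweep, the players act as follows.

- The leader pulls $k$ if it is active in the governing plan, and pulls $b$ otherwise.
- Each follower pulls the first arm of her pair, unless that arm is $k$. In that case she pulls the second.

The *score* $S_k(n)$ is the sum of (reward $-\frac12$) over the leader's exploration pulls of $k$ at position $k$ in frames $n'\le n$, counting only pulls with delay at most $(n-n')\ell$. All of these have arrived when the exploration sweeps of frame $n$ end.

If plan $p-1$ is not final, the leader ranks $\mathcal K_{p-1}$ by the scores $S_k(n_p)$, breaking ties in a fixed way. The first $M-1$ arms form $A$ and are assigned subject to (2). The next arm is $b$. The new active set is

$$\mathcal K_p=\bigl\{k\in\mathcal K_{p-1}:S_k(n_p)\ge S_b(n_p)-8\sqrt{n_pL}\bigr\}.\tag{3}$$

### 4.2 Communication Phase

In a communication sweep, an uninformed follower stays on $h_j$. An informed follower stays on $s_j$, where $s_j=h_j$ if $h_j\in A\cup\{b\}$ and $s_j=a_j$ otherwise. The leader rests on the one arm of $A\cup\{b\}$ that is not among the $s_j$. These definitions refer to the governing plan.

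Plan $p\ge1$ is *released* if $d_0\le n_{p-1}\ell$. In frame $n_p$ the leader sends plan $p$ if it is released and no final plan has been sent yet. To send new values $a'_j,b'$, she leaves her resting arm for the following pulls, called *pulses*.

**Part 1: Assigned arms.** For each follower $j$, she pulls $h_j$ at position $a'_j$ of the first sweep, and $s_j$ at position $a'_j$ of the second.

**Part 2: Spare arm.** She pulls each arm $x\in\{h_j,s_j:j<M\}$ at position $x+b'\pmod K$. She uses the fourth sweep if the new plan is final, and the third otherwise.

The positions used within a sweep are distinct, and a message takes at most $4(M-1)$ pulses. A follower decodes her message from the time stamps of two collisions, one from each part.

## 5 Theoretical Analysis

### 5.1 A Lower Bound for DDSE

The bound stated by Fan et al. is that, for every $\theta\in(0,1)$,

$$
\begin{aligned}
R_T\le{}&\underbrace{\frac{323}{\theta}HL}_{\text{term A}}
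+\underbrace{\frac{15}\theta\Bigl(\mathbb E[d]+\sigma_d\sqrt{2\log\tfrac1{1-\theta}}\Bigr)}_{\text{term B}}
+\underbrace{\bigl(2\mathbb E[d]+\sigma_d\sqrt{3\log K}\bigr)M\bar\Delta}_{\text{term C}}\\
&+\underbrace{\frac{656\sqrt2\,\sigma_d^2}{\theta K^2M^2}+3\sqrt6\,\sigma_d}_{\text{term D}}
+\underbrace{\sum_{k>M}\frac{195}{\theta\Delta_{M,k}^2}+\frac{4Me^{-\delta^2/2}}{\delta^2}}_{\text{term E}}.
\end{aligned}\tag{4}
$$

Our copy of their paper lacks the appendices, does not define $\delta$, and is partly illegible in term E and in the coefficient 2 of term C. We restored these from memory. A smaller $\delta$ would only enlarge term E. Proposition 1 uses only the fact, stated by the authors, that terms B–E do not depend on $T$. Theorem 2 does not depend on the transcription.

**Proposition 1.** *There is an instance with $M=40$, $K=80$ and zero delays on which DDSE, as described by Fan et al. [2025], violates (4) for $\theta=\frac12$ and all large $T$.*

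*Proof.* Take 40 distinct means in $[0.9,1]$ and 40 in $[0,0.1]$. A step with $r$ players on bad arms has regret at least $0.8r$.

The first communication phase of DDSE starts at time $KM\lceil L\rceil$. Until then, the followers cycle through an initial set chosen without feedback. Averaging over labelings of the arms, we find a labeling for which at least half of these pulls are bad in expectation. Hence

$$R_T\ge0.8\cdot\tfrac{39}2\,(3200L-1)\ge49920L-16 .$$

Term A is at most $323\cdot2\cdot(40/0.8)L=32300L$, and the other terms do not depend on $T$. ∎

### 5.2 Regret of HSE

**Theorem 1.** *In the model of Section 3 and under Assumption 1, HSE satisfies (4) for all $K>M\ge1$, $T\ge1$ and $\theta\in(0,1)$.*

Appendix B deduces Theorem 1 by comparing constants with the following bound, which is proved in Appendix A.

**Theorem 2.** *In the model of Section 3, suppose that $\mathbb E[d]<\infty$, and let $\lambda=3+\log(1+L/\Delta^2)$. Then HSE satisfies*

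$$R_T\le64HL+(2M\bar\Delta+11)\,d^*+4\mathbb E[d]+W,$$

*where*

$$W=K\Bigl(13H'+\frac{5M}{7\delta}\Bigr)+41(M-1)(K-M)+36K\lambda .$$

**Remark 1.** Since $d^*\le3\mathbb E[d]$, Theorem 2 covers heavy-tailed delays with finite mean. Fan et al. leave heavy tails as future work in their Remark 1.

## 6 Conclusion

With home arms, a late message costs a follower some time on an inferior arm but never disrupts later communication. This gives the bound of Fan et al. for a modified algorithm, without estimating the delay. We have not treated delays that have infinite mean or that depend on the rewards or the player.

## Appendix A. Proof of Theorem 2

### A.1 Coordination

Say that follower $j$ *owns* $h_j$ and $a_j$. By (2), each arm has at most one owner.

**Lemma 1.** *At position $k$ of an exploration sweep, no follower pulls arm $k$. In communication sweeps only pulses cause collisions, and each part of a message hits every follower.*

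*Proof.* The first claim holds because the two arms in a follower's pair differ.

For the others, assume inductively that everything decoded so far is correct. In a communication sweep the followers stay on arms they own, so they do not meet. The leader's resting arm is not an $s_j$. It is not a follower's home either, since $h_j\in A\cup\{b\}$ implies $h_j=s_j$. So only pulses collide.

A follower who is uninformed in the first sweep is hit at $h_j$. One who is informed remains so in the second sweep and is hit at $s_j$. Part 2 visits both arms within one sweep. Thus the new message is also decoded correctly once the feedback arrives. ∎

For every exploration step, at position $k$ say, draw in advance a reward of arm $k$ and a delay for the leader. Call these variables the *table*, and use them to define $S_k(n)$ for all arms. An arm of $\mathcal K_{p-1}$ is active throughout frames $1,\dots,n_p$, so by Lemma 1 this score is the one the leader computes. Hence the sets $\mathcal K$, $A$ and the arm $b$ of every plan depend only on the table. The table, the homes and $d_0$ are independent.

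At step $t$, the governing plan *intends* the arms $A\cup\{z\}$, where $z=k$ at an exploration position $k\in\mathcal K\setminus A$ and $z=b$ otherwise. Let $g_t=\mu([M])-\mu(A\cup\{z\})$. Let $I$ be the sum of $g_t$ over the steps governed by released plans, and let $N$ be the number of pulses.

**Lemma 2.** *With $\rho=(M-1)(K-M+1)\bar\Delta/K$,*

$$R_T\le\mathbb E[I+2N]+M+40K(\rho+1)+(\rho+4)\Bigl(K+\frac{2d^*}{1-\varepsilon}\Bigr).$$

*Proof.* Moving one player lowers the total mean reward by at most 2. We therefore charge 2 per pulse and count rewards as if the leader had rested. For any set $S$ of $M-1$ arms that is independent of the homes,

$$\mathbb E\sum_{j<M:\,h_j\notin S}\Delta_{1,h_j}\le\frac{M-1}K\sum_{k\ge M}\Delta_{1,k}\le\rho,\tag{5}$$

where the last step uses $\Delta_{1,M}\le\bar\Delta$. Taking $S=[M-1]$ gives

$$\mathbb E\Bigl[\mu([M])-\sum_{j<M}\mu_{h_j}\Bigr]\le\rho+1.\tag{6}$$

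So the first step and the two frames of plan 0, which have no collisions apart from pulses, cost at most $M+40K(\rho+1)$.

*Cost of one later step.* Let $r$ be its total mean reward, and let $\chi_x$ indicate that arm $x$ has an uninformed owner. Consider exploration position $k$. The first arms $c_j\in\{a_j,h_j\}$ of the followers' pairs are distinct. Put $C=\sum_j\mu_{c_j}$.

- If $k$ is active, the players pull $c_1,\dots,c_{M-1}$ and one further arm, so $r\ge C-1$. If $\chi_k=\chi_b=0$, the further arm is $z$ and $r=C+\mu_z$.
- If $k$ is inactive, then $z=b$. With the followers on the $c_j$ and the leader on $b$, the reward would be $C+\mu_b-2\mu_b\chi_b$. At most one follower departs from this, and only if $\chi_k=1$.

In both cases $r\ge C-3$ and $r\ge C+\mu_z-2\chi_k-2\chi_b$. By (2), the regret of the step is therefore at most

$$g_t+\sum_{j\text{ uninformed},\ h_j\notin A}\Delta_{1,h_j}+2\chi_k+2\chi_b.\tag{7}$$

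In a communication step there are no collisions, so (7) holds without its last two terms.

If the governing plan is not released, every follower is uninformed and $r\ge\sum_{j<M}\mu_{h_j}-3$. By (6), the conditional expected regret of the step is then at most $\rho+4$.

*Probability of being uninformed.* Consider the sweep that starts $\tau$ steps after frame 2 ends, and let plan $p$ govern it. Put $s=\tau/(2\ell)$ and $v=(1-\varepsilon)\tau/2$. Then $n_{p-1}-1\le s<n_p-1$, so (1) gives

$$n_{p-1}\ell\ge\frac{s\ell}{1+\varepsilon}\ge v,\qquad (2s+2-n_p)\,\ell\ge v.$$

By the first inequality, plan $p$ is released with probability $q\ge F(v)$. By the second, at least $v$ steps have passed since frame $n_p$ ended.

Condition on the table, the homes and $d_0$, and suppose that plan $p$ is released. Then message $p$, or an earlier final message, has been sent. Follower $j$ needs the feedback of two collisions from it. Their times are determined by the past, so their delays are independent with law $F$. She is thus uninformed with probability at most $1-F(v)^2$.

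By (5) and (7), the expected regret of a step in this sweep exceeds its expected contribution to $I$ by at most

$$(\rho+4)\bigl[(1-q)+q\,(1-F(v)^2)\bigr]\le(\rho+4)\bigl(1-F(v)^3\bigr).$$

Here $1-F^3$ is the tail of the maximum of three delays. Summing over sweeps completes the proof, since

$$K\sum_{i\ge0}\Bigl(1-F\bigl((1-\varepsilon)iK/2\bigr)^3\Bigr)\le K+\frac{2d^*}{1-\varepsilon}.\qquad∎$$

### A.2 Scores

Let $\Lambda(n)=16\sum_{i=0}^{n-1}F(i\ell)$ and $\kappa=1+\mathbb E[d]/\ell$. The score $S_k(n)$ is a sum of $16n$ independent terms in $[-\frac12,\frac12]$, with mean $\Lambda(n)(\mu_k-\frac12)$. Since $\sum_{i\ge0}(1-F(i\ell))\le\kappa$,

$$\Lambda(n)\ge16(n-\kappa)\ge16\sqrt{n(n-2\kappa)}\qquad(n\ge2\kappa).\tag{8}$$

Let $\mathcal E$ be the event that every $S_k(n)$ with $16Kn\le T$ is within $4\sqrt{nL}$ of its mean. By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le(T/16)\cdot2T^{-2}=1/(8T)$. As $I+2N\le(M+2)T$,

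$$\mathbb E[(I+2N)\mathbf 1_{\mathcal E^c}]\le M.\tag{9}$$

**Lemma 3.**

*(a) On $\mathcal E$, no good arm is removed, and a bad arm $k$ is active in plan $p\ge1$ only if $n_p\le2\kappa+L/\Delta_{M,k}^2$.*

*(b) For $i<k$, $\;\mathbb P(S_k(n)\ge S_i(n))\le\exp(-\Lambda(n)\Delta_{i,k}^2)$.*

*Proof.* (a) Write $\Lambda=\Lambda(n_p)$ and $w=4\sqrt{n_pL}$. Suppose inductively that all good arms lie in $\mathcal K_{p-1}$. Each score is within $w$ of its mean, so the $M$-th largest score $S_b$ is within $w$ of $\Lambda(\mu_M-\frac12)$. Hence good arms pass the test (3), and a bad arm passes only if $\Lambda\Delta_{M,k}\le4w$. Now apply (8).

(b) If $X\in[0,1]$ has mean $\mu$, convexity gives $\mathbb Ee^{2s(X-1/2)}\le\cosh s+(2\mu-1)\sinh s$ for real $s$. For a term counted with probability $f$, the corresponding expectation is thus at most $\exp\bigl(f(\cosh s-1+(2\mu-1)\sinh s)\bigr)$. Multiplying over all terms,

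$$\mathbb Ee^{2s(S_k(n)-S_i(n))}\le\exp\bigl(2\Lambda(n)(\cosh s-1-\Delta_{i,k}\sinh s)\bigr).$$

Choose $\sinh s=\Delta_{i,k}$, so that $\cosh s-1\le\Delta_{i,k}^2/2$, and apply Markov's inequality. ∎

### A.3 Regret of the plans

**Lemma 4.** $\;\mathbb E[I\mathbf 1_{\mathcal E}]\le64HL+64(K-M)\kappa+K\bigl(13H'+5M/(7\delta)\bigr)$.

*Proof.* With an empty maximum read as 0, put

$$G_p=\sum_{i\le M}\max\{\Delta_{i,k}:k>M,\ S_k(n_p)\ge S_i(n_p)\}.$$

Work on $\mathcal E$, where final plans have $g_t=0$. For any other plan, pair the good arms missing from $A\cup\{z\}$ with the bad arms in it. If $z$ is good or $z=b$, each of these bad arms scores at least as much as its partner, so $g_t\le G_p$.

Otherwise $z=k$ is a bad arm explored at its own position. Pair it with the worst missing good arm $i$, which gives $g_t\le G_p+\Delta_{i,k}$. Either $i=M$, or $M\in A$ and so $S_M(n_p)\ge S_i(n_p)$. In both cases $\Lambda(n_p)\Delta_{i,M}\le8\sqrt{n_pL}$. By (8),

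$$\Delta_{i,k}\le\Delta_{M,k}+\tfrac12\sqrt{L/(n_p-2\kappa)}\qquad\text{if }n_p>2\kappa .$$

*Exploration.* The plan governing frame $n$ has $n_p\ge n/2$. By the last display and Lemma 3(a), each of the at most 16 explorations of $k$ in frame $n$ adds at most $\psi(n/2-2\kappa)$, where

$$\psi(v)=\begin{cases}1,&v\le0,\\ \min\{1,\ \Delta_{M,k}+\frac12\sqrt{L/v}\},&0<v\le L/\Delta_{M,k}^2,\\ 0,&\text{otherwise.}\end{cases}$$

Since $\psi$ is nonincreasing, the total for arm $k$ is at most

$$16\int_0^\infty\psi(n/2-2\kappa)\,dn\le64\kappa+\frac{64L}{\Delta_{M,k}}.$$

*Ranking errors.* By Lemma 3(b) and a union bound, $\mathbb EG_p\le\sum_{i\le M}\phi_i(\Lambda(n_p))$, where

$$\phi_i(x)=\int_0^\infty\min\Bigl\{1,\sum_{k>M:\,\Delta_{i,k}\ge v}e^{-x\Delta_{i,k}^2}\Bigr\}\,dv .$$

Plan $p$ governs $2\ell(n_p-n_{p-1})$ steps. It is released with probability $F(n_{p-1}\ell)$, independently of $G_p$. By the definition of $\Lambda$,

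$$2\ell(n_p-n_{p-1})F(n_{p-1}\ell)\le\tfrac52K\bigl(\Lambda(n_p)-\Lambda(n_{p-1})\bigr).$$

Each $\phi_i$ is nonincreasing, so the terms $G_p$ contribute at most $\frac52K\sum_i\int_0^\infty\phi_i(x)\,dx$ in expectation.

Fix $i$ and put $\gamma=\Delta_{i,M+1}$. The gaps are $\delta$-separated, so $\sum_{k:\Delta_{i,k}\ge v}\Delta_{i,k}^{-2}\le(1+v/\delta)/v^2$. Integrate the minimum over $x$ first, bounding it by 1 up to $x=v^{-2}\log(1+v/\delta)$ and by the sum afterwards. The result is at most

$$U(v)=\frac{1+\log(1+v/\delta)}{v^2}.$$

For $v<\gamma$ the minimum is the same as for $v=\gamma$. Integration by parts and the inequality $\log(1+y)\le1.1+y/7$ now give

$$\int_0^\infty\phi_i\le\gamma U(\gamma)+\int_\gamma^\infty U\le\frac{3+2\log(1+\gamma/\delta)}{\gamma}\le\frac{5.2}\gamma+\frac2{7\delta}.$$

Summing over $i$ proves the lemma. ∎

### A.4 Completing the proof

It remains to count pulses. On $\mathcal E$, a plan $p$ that is not final contains a bad arm. By (1) and Lemma 3(a),

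$$(1+\varepsilon)^{p-1}\le n_p-1\le Q:=1+\frac L{\Delta^2}+\frac{\mathbb E[d]}{10K}.$$

At most one final plan is sent, and $1/\log(1+\varepsilon)\le1/\varepsilon+\frac12$. So there are at most $2+(4K/M+\frac12)\log Q$ messages. If any pulse occurs, then $T>36K$ and $L>4$, whence $\log Q\le\log(1+L/\Delta^2)+\mathbb E[d]/(50K)$. Thus, on $\mathcal E$,

$$2N\le16(M-1)+36K\log(1+L/\Delta^2)+0.72\,\mathbb E[d].\tag{10}$$

Insert (9), (10) and Lemma 4 into Lemma 2, and use

$$\frac\rho{1-\varepsilon}\le M\bar\Delta,\qquad\frac8{1-\varepsilon}\le11,\qquad K\rho\le(M-1)(K-M+1),$$

$$64(K-M)\kappa\le64(K-M)+3.2\,\mathbb E[d].$$

The leftover linear terms are $64(K-M)+57(M-1)+2M+44K\le108K$, which is the contribution of the constant 3 in $\lambda$. This proves Theorem 2. ∎

## Appendix B. Proof of Theorem 1

**Delay terms.** The expected maximum of $n$ i.i.d. variables exceeds their mean by at most $(n-1)/\sqrt{2n-1}$ standard deviations [Gumbel, 1954; Hartley and David, 1954]. Integrating Assumption 1 gives $\operatorname{Var}d\le4\sigma_d^2$. Hence $d^*\le\mathbb E[d]+4\sigma_d/\sqrt5$.

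We have $8/\sqrt5\le\sqrt{3\log72}$, and for $2\le K<72$,

$$M\bar\Delta\bigl(\sqrt{3\log72}-\sqrt{3\log K}\bigr)\le\tfrac35K\log(72/K)\le16 .$$

Therefore, for every $K$,

$$(2M\bar\Delta+11)d^*+4\mathbb E[d]\le\text{term C}+15\mathbb E[d]+36\sigma_d .$$

Since $\log\frac1{1-\theta}\ge2\theta^2$, terms B and D sum to at least $15\mathbb E[d]+37\sigma_d$.

**Other terms.** Put $u=1/\delta$, $m=K-M$ and $y=L/\Delta$. As $e^{-\delta^2/2}\ge1-\delta^2/2$, it suffices to show that

$$W+2M\le259HL+195/\Delta^2+4Mu^2.\tag{11}$$

We use the following consequences of the definitions:

$$M\le K-1\le u,\qquad 1/\Delta\le\min\{u,H\},\qquad m\le H,\qquad M-1\le(1-\Delta)u .$$

Because $R_T\le MT$, we may assume that $MT$ exceeds the right side of (4). Then, by AM–GM,

$$T+2>\frac{323L+195}M+4u^2\ge3(323L+195)^{2/3}.$$

Using $L\ge0$ gives $T\ge99$, and substituting again gives $T>420$. So $L\ge6$. Also $T\ge2u^2\ge2/\Delta^2$. We now bound the three parts of $W$.

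*First part.* AM–GM gives $13u/\gamma\le1.585u^2+130/(u\gamma^3)$ for $\gamma>0$. Also $\sum_{i\le M}\Delta_{i,M+1}^{-3}\le\Delta^{-3}+u/(2\Delta^2)\le3u/(2\Delta^2)$. Hence

$$u\,(13H'+5Mu/7)\le2.3Mu^2+195/\Delta^2 .$$

The quadratic $2.3u+2-0.45u^2$ is at most 5 and is negative for $u\ge6$, so $2.3Mu+2M\le0.45Mu^2+30$. With $K\le u+1$ and $195H+30\le38HL$, we get

$$K(13H'+5Mu/7)+2M\le2.75Mu^2+195/\Delta^2+38HL .$$

*Second part.* Since $(M-1)m\le u^2/4$,

$$41(M-1)m\le2(M-1)^2m+211m\le0.5Mu^2+36HL .$$

*Third part.* Write $K=m+1+(M-1)$. For $L\ge6$ we have both

$$\lambda\le3+\log\tfrac{1+L}2+L\le1.71L\qquad\text{and}\qquad\lambda\le1.4+2\log y .$$

The first gives $36m\lambda\le62HL$. The second, with $y\ge6$, gives $36\lambda\le30y\le30HL$.

If $M\ge2$, put $w=y/(1-\Delta)\ge4L\ge24$. Then $36\lambda\le36(1.4+2\log w)\le33.6\,w^{2/3}$. By $M-1\le(1-\Delta)u$ and AM–GM,

$$36(M-1)\lambda\le33.6\,(Mu^2y^2)^{1/3}\le0.75Mu^2+87HL .$$

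The coefficients of $Mu^2$ sum to 4, and those of $HL$ sum to $38+36+62+30+87=253$. This proves (11), and with it Theorem 1. ∎
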